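# Interleaved Batches: Minimax Rates for Sparse Stochastic Optimization on Any Parallel Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse learning problem, frequent features need many sequential updates and rare features need many samples. We determine the best error that a parallel stochastic gradient method can guarantee when both needs must be met at once. The objective is convex, smooth or not, and its coordinates form $J$ groups, each with its own frequency, scale and smoothness. For every dependency graph between gradient computations, we characterize the dimension-free minimax error up to a factor polynomial in $J$. This factor is a constant for two groups and is polylogarithmic when features are grouped by dyadic frequency. The criterion is that the graph must contain mini-batches of the size each group requires, *interleaved*. Frequencies therefore interfere: merely reordering a fixed list of batch sizes can turn an error $\varepsilon$ into $\sqrt\varepsilon$ for every algorithm. On symmetric networks and with local steps this does not happen. There, an extension of the AdaBatch rule is optimal for Lipschitz losses up to a universal constant. For mini-batches and for fixed delays, even its leading constant is optimal.

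## 1 Introduction

Sparse prediction problems mix features that occur in most samples with features that occur once in a million. The two kinds react differently to parallelism. Concurrent gradients seldom share a rare feature, so all of them are useful for it. They all share a frequent feature, and beyond some batch size they tell us the same thing about it.

Défossez and Bach [1] turned this observation into AdaBatch, which averages each coordinate of a mini-batch over the samples in which it is active. A feature of frequency $p$ then moves with probability $1-(1-p)^B$ in a batch of size $B$. They compared the method with mini-batch averaging and with Hogwild! [2], and suggested it for distributed optimization. Their results are upper bounds for particular methods. They leave open the underlying question: given the frequencies and the way the workers communicate, how well can any method do?

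A natural guess is to solve the problem for each frequency separately and add up the errors. This guess is right for mini-batches of constant size, but wrong in general, by a polynomial factor.

Our contributions are as follows.

- In Section 2 we associate with each target accuracy a *schedule*, which interleaves batches of different sizes. One pass over the dependency graph decides whether an architecture can complete it.
- In Section 3 we show that this test characterizes the minimax error on every architecture, for smooth and non-smooth objectives, up to a factor polynomial in the number of groups. The lower bound holds for all randomized algorithms.
- We deduce that, for Lipschitz losses, interference between frequencies can replace the error by its square root, and that this is the worst it can do.
- In Section 4 we extend AdaBatch to delays, networks and local steps, and prove its optimality there. The factor $1-(1-p)^B$ turns out to be an exact information-theoretic limit.

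**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $w^{(k)}$ for the $k$-th coordinate of $w$. The vector $w^{[j]}$ is $w$ with all coordinates outside group $j$ set to zero.

### 1.1 Problem setup

A sample is a pair $(f,S)$, where $f:\mathbb R^d\to\mathbb R$ is convex and depends only on the coordinates in $S\subset[d]$. We fix a measurable subgradient $f'$ and put $F=\mathbb E f$, $F'=\mathbb E f'$ and $F_*=\min F$. A *profile* is a list $(p_j,G_j,D_j,L_j)_{j\in[J]}$ with $p_j\in(0,1]$, $G_j,D_j>0$ and $L_j\in(0,\infty]$.

**Assumption 1.** The coordinates are partitioned into $J$ known groups, $F$ has a minimizer $w_*$, and for every $j$:

1. $\mathbb P\{k\in S\}\le p_j$ for every coordinate $k$ of group $j$;
2. $\|w_*^{[j]}\|\le D_j$, and almost surely $\|f'(w)^{[j]}\|\le G_j$ for all $w$;
3. if $L_j<\infty$, then $F(w+h)\le F(w)+\langle F'(w),h\rangle+\frac{L_j}{2}\|h\|^2$ whenever $h=h^{[j]}$.

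The condition $F''\preceq L\,\mathrm{Diag}(p)$ of [1] gives $L_j=Lp_j$. Grouping frequencies dyadically gives $J\le1+\log_2(1/p_{\min})$. We call the profile *Lipschitz* when all $L_j=\infty$. The Cauchy–Schwarz inequality, applied to each coordinate, gives
$$\|F'(w)^{[j]}\|^2\le p_jG_j^2. \tag{1.1}$$
Ignoring group $j$ thus costs at most $\Delta_j:=\sqrt{p_j}\,G_jD_j$.

Following [6], an *architecture* is a finite partially ordered set $(V,\prec)$ of $N$ nodes. The *ancestors* of $v$ are the nodes $u\prec v$. Node $v$ chooses $x_v\in\mathbb R^d$ as an arbitrary measurable function of a shared random seed and of the answers received by its ancestors. It then receives $(S_v,f_v(x_v),f'_v(x_v))$ for a fresh sample. An extra node $o$, of which all nodes are ancestors, chooses the output $x_o$. The minimax error is
$$\mathcal E=\sup_{\text{group sizes}}\ \inf_{\text{algorithms}}\ \sup_{\text{laws of }(f,S)}\ \mathbb E F(x_o)-F_* .$$
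The architecture does not depend on the data. Neither $d$ nor $|S|$ is bounded.

### 1.2 Related work

**Sparse data.** Duchi, Jordan and McMahan [3] give minimax rates for sequential optimization in terms of feature frequencies, and asynchronous methods that keep these rates when delays are small enough. The analyses [1, 2, 4, 5] give conditions under which particular parallel methods have a linear speed-up. They do not determine the optimal error once these conditions fail.

**Optimal parallel methods.** Woodworth et al. [6] prove lower bounds in terms of the depth and size of the architecture. For smooth objectives and local steps, the better of mini-batch and single-machine accelerated SGD is optimal up to a logarithmic factor [7]. Optimal or nearly optimal methods are also known for workers of unequal speeds and for networks [8, 9, 10]. These works treat all coordinates alike, which corresponds to $J=1$. Our subject is $J\ge2$, for which we know of no earlier characterization. When the dimension is small, randomized smoothing gives further gains [11, 12], which a dimension-free theory does not capture.

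**Overwriting updates.** The asynchronous coordinate method of Wu et al. [13] overwrites a block with a value computed from a stale iterate. With $m$ uniformly sampled blocks and delay $\tau$, its slowdown is $1+\tau/m$. Together with [1], it is the closest precursor of the rule in Section 4.

**Proof techniques.** Our upper bound uses accelerated coordinate descent with non-uniform sampling [14, 15], with stochastic gradients as in [16, 17]. Our lower bound starts from Nemirovski's maximum of shifted linear forms [18], with random directions as in [6] and smoothing as in [19]. Noise is used to hide the next direction in [7, 20]. The idea of requiring several discoveries before any progress, so that the luckiest worker cannot run ahead, appears in [21] for compressed non-convex optimization.

## 2 Interleaved batches

Fix a target accuracy $\varepsilon>0$. For each group, define a number of samples, a number of steps and a batch size:
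$$N_j=\frac{G_j^2D_j^2}{\varepsilon^2},\qquad \bar T_j=\min\Big\{p_jN_j,\ D_j\sqrt{L_j/\varepsilon}\Big\},\qquad T_j=\lfloor\bar T_j\rfloor,\qquad B_j=\lceil N_j/\bar T_j\rceil. \tag{2.1}$$
The two terms in $\bar T_j$ are the step counts of the subgradient method and of the accelerated method. For a Lipschitz profile, $T_j=\lfloor\Delta_j^2/\varepsilon^2\rfloor$ and $B_j=\lceil1/p_j\rceil$. A group is *active* if $T_j\ge1$, and then
$$B_j\ge1/p_j,\qquad N_j/2\le B_jT_j\le2N_j,\qquad T_j\le\bar T_j\le2T_j. \tag{2.2}$$

**The schedule.** Give group $j$ the dates $1/T_j,2/T_j,\dots,1$. List all $T=\sum_jT_j$ dates in increasing order, breaking ties by the index of the group. Let $\omega_t$ be the group of the $t$-th date, and put $b_t=B_{\omega_t}$. The word $\omega_1\cdots\omega_T$ is the *$\varepsilon$-schedule*. For example, $T_1=6$ and $T_2=2$ give $11121112$.

**Stages.** Each node $v\in V\cup\{o\}$ receives a stage $\pi(v)\in[T+1]$. Let $t$ be the largest stage of an ancestor of $v$, with $t=1$ if there is none. Then
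$$\pi(v)=\begin{cases}t+1&\text{if $t\le T$ and at least $b_t$ ancestors of $v$ have stage $t$,}\\ t&\text{otherwise.}\end{cases} \tag{2.3}$$
The architecture *completes* the schedule if $\pi(o)=T+1$. Different nodes may rely on different batches, so no global synchronization is implied.

**The algorithm.** A node of stage $t$ helps to update group $\omega_t$. Only a random subsequence of the schedule is used, chosen so that the updated groups are independent draws. At a stage that is used, a node averages the updated states of $b_t$ ancestors. At any other stage, it copies the state of a random one. Section A gives the details.

## 3 Convergence results

**Theorem 1.** *Fix an architecture, a profile and $\varepsilon>0$.*

*(a) If the architecture completes the $\varepsilon$-schedule, then $\mathcal E\le260\,J^3\varepsilon$. For a Lipschitz profile, $\mathcal E\le16\,J^{3/2}\varepsilon$.*

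*(b) If it does not, then $\mathcal E\ge\varepsilon/(64J)$. For a Lipschitz profile, $\mathcal E\ge\varepsilon/16$.*

*In particular, if $\varepsilon_*$ is the infimum of the accuracies whose schedule is completed, then*
$$\frac{\varepsilon_*}{64J}\le\mathcal E\le260\,J^3\varepsilon_* .$$

The proofs are in Sections C and D. In the hard instances, every sample function is convex and differentiable, and all of them have a common minimizer. The obstacle is thus not noise at the optimum.

**Why the order is forced.** The hard objective is a smoothed maximum with one piece per letter of the schedule. Piece $t$ involves only group $\omega_t$. It is spread over many rare features, and a sample reveals a fraction $1/(4b_t)$ of them. Until $b_t$ such samples have been brought together, piece $t$ masks all later pieces, including those of the other groups. Computation of the wrong shape is then useless, however much of it is available.

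**Interference.** Let $\mathcal E_j$ be the minimax error when only group $j$ is present. These numbers do not determine $\mathcal E$, even for synchronous mini-batches.

**Proposition 1.** *Consider Lipschitz profiles.*

*(a) Let $R\ge1$ be an integer. Take two groups, with $(p_1,G_1D_1)=(1,1)$ and $(p_2,G_2D_2)=(1/(2R^2),\sqrt{2R})$. Process $R^2$ batches of size $1$ and $R$ batches of size $2R^2$, one after another. In every order, $\mathcal E_1,\mathcal E_2\le16/R$. If a large batch follows every $R$ small ones, then $\mathcal E\le46/R$. If the batches are sorted by increasing or decreasing size, then*
$$\mathcal E\ge\frac1{32\sqrt R}.$$

*(b) On every architecture, $\mathcal E\le64\,J^{7/4}\sqrt{\max_j\Delta_j\cdot\max_j\mathcal E_j}$.*

The orders in (a) use the same number of samples and of synchronizations. Since $\max_j\Delta_j=1$ there, the exponent $1/2$ in (b) is sharp.

## 4 AdaBatch for networks and local steps

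We now consider two families of architectures with $W$ workers, each computing $H=N/W$ gradients.

In a *symmetric network*, the nodes are the pairs $(t,a)\in[H]\times[W]$, and $(s,b)\prec(t,a)$ when $t-s\ge\tau(b,a)$. The latencies $\tau(b,a)$ are positive integers. They satisfy the triangle inequality and are invariant under a group of permutations that acts transitively on the workers. Mini-batches of size $B$ correspond to $W=B$ and latency $1$. A fixed delay $\tau$ corresponds to $W=1$ and latency $\tau+1$. A torus corresponds to latency $\max(1,\text{graph distance})$.

With *local steps*, there are $R$ rounds in which each worker computes $K$ gradients, so $H=KR$. A node sees all earlier rounds and the earlier steps of its own worker.

**Last-writer AdaBatch.** Each node lists its ancestors from most to least recent.

- On a network, ties in time are broken uniformly at random.
- With local steps, a node first lists its own worker's steps in the current round. It then lists the earlier rounds, latest first. Within a round it goes worker by worker, in uniformly random order, listing each worker's steps latest first.

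Let $\Gamma$ be diagonal, with entry $\gamma_j$ on group $j$. Let $u(v,k)$ be the first node in the list of $v$ whose sample contains $k$. Define
$$x_v^{(k)}=\mathbb E_{\text{list}}\big[y^{(k)}_{u(v,k)}\big],\qquad y_v=x_v-\Gamma f'_v(x_v),\qquad x_o=\frac1N\sum_{v\in V}x_v, \tag{4.1}$$
with $x_v^{(k)}=0$ if no ancestor's sample contains $k$.

For mini-batches, (4.1) is AdaBatch with one step size per group. On a network, each coordinate is set to the average of the most recent values written to it. With local steps, each worker runs SGD, and at the end of a round each coordinate is averaged over the workers that touched it. The merging rule uses neither the frequencies nor a gossip matrix.

Let $n_m$ be the number of nodes of $V$ with fewer than $m$ ancestors. Define the *slowdown* at frequency $p$ by $s(p)=p\,n_{\lceil1/p\rceil}$.

**Theorem 2.** *On a symmetric network or with local steps, let*
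$$E=\sum_{j\in[J]}G_jD_j\sqrt{s(p_j)/N}.$$
*With $\gamma_j=(D_j/G_j)\sqrt{2s(p_j)/N}$, last-writer AdaBatch has expected error at most $\sqrt2\,E$. For a Lipschitz profile, $\mathcal E\ge E/32$.*

| Architecture | Slowdown $s(p)$ |
|---|---|
| Sequential | $1$ |
| Mini-batches of size $B$ | $1+pB$ |
| Delay $\tau$ | $1+p\tau$ |
| $W$ workers, $K$ local steps | $\min\{W,\ 1+pWK\}$ |
| $W$ workers on a cubic torus of fixed dimension $\nu$ | $1+Wp^{\nu/(\nu+1)}$ |

*Table 1: Slowdowns up to constant factors, obtained by counting ancestors. Each entry is to be capped at $pN$.*

**Mini-batches and delays.** In these two cases the leading constant is exact.

**Theorem 3.** *Fix a Lipschitz profile in which every $1/p_j$ is an integer. Put $s_j=Bp_j/(1-(1-p_j)^B)$ for mini-batches of size $B$, and $s_j=1+\tau p_j$ for delay $\tau$. With $\gamma_j=(D_j/G_j)\sqrt{s_j/N}$, last-writer AdaBatch has expected error at most $\sum_jG_jD_j\sqrt{s_j/N}$. For fixed $B$ or $\tau$, as $N\to\infty$,*
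$$\mathcal E=(1+o(1))\sum_{j\in[J]}G_jD_j\sqrt{s_j/N}.$$

**Local steps.** Take a Lipschitz profile with $(p_1,G_1D_1)=(1,1)$ and $(p_2,G_2D_2)=(1/(WK),\sqrt W)$. Theorem 2 gives three rates:

- last-writer AdaBatch with local steps has error $O(1/\sqrt{KR})$;
- every method using $R$ mini-batches of size $WK$ has worst-case error $\Omega(1/\sqrt R)$;
- every method using a single worker has worst-case error $\Omega(\sqrt{\min(W,R)/(KR)})$.

Local steps therefore beat both baselines by a factor of order $\sqrt{\min(K,W,R)}$. This contrasts with the one-group setting of [7].

**Smooth objectives.** On these architectures the test of Theorem 1 reduces to a count.

**Proposition 2.** *Consider a symmetric network or local steps, any profile, and the quantities (2.1). If $\sum_jT_jn_{B_j}\le N/4$, then $\mathcal E\le260\,J^3\varepsilon$. If $T_jn_{B_j}\ge4N$ for some $j$, then $\mathcal E\ge\varepsilon/64$.*

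## 5 Conclusion

What a parallel architecture can achieve on sparse data is governed by one test: whether it can interleave the batches that the different frequencies require. When the workers are symmetric and the communication pattern repeats, the frequencies decouple, and the AdaBatch rule extends to an optimal method for Lipschitz losses.

Several questions remain open. Theorem 1 leaves a factor $J^4$, or $J^{3/2}$ for Lipschitz profiles. Our lower bounds use samples with many active coordinates. They also constrain only the smoothness of $F$. A bound on $|S|$ or on the smoothness of each $f$ may allow faster rates.

# Supplementary material

## Introduction

Section A describes the algorithm behind Theorem 1, and Section B collects properties of stages. Sections C and D prove the two parts of Theorem 1. Section E proves Proposition 1. Sections F and G prove the results of Section 4.

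## A Algorithm

Suppose that the schedule is completed. If $T=0$, output $0$. Otherwise, let $V_t$ be the set of nodes of stage $t$ for $t\le T$, and let $V_{T+1}=\{o\}$. For each $v\in V_{t+1}$, fix a set $P(v)\subset V_t$ of $b_t$ ancestors, called its *parents*. They exist by Lemma 1 below.

Call an active group *accelerated* if $\bar T_j=D_j\sqrt{L_j/\varepsilon}$. Put
$$q_j=T_j/T,\qquad n=\max\{1,\lfloor T/(2J)\rfloor\},\qquad A_i=i(i+1)/2,\qquad c_{ij}=i^2\eta D_j^2/q_j^2 .$$
Here $\eta=1/(8\varepsilon T^2)$ in general, and $\eta=1/(2\varepsilon T^{1/2}n^{3/2})$ for a Lipschitz profile.

Given groups $j_1,\dots,j_n$, let $t_0=0$ and let $t_i$ be the first $t>t_{i-1}$ with $\omega_t=j_i$. The sequence *fits* if all the $t_i$ exist.

**Algorithm 1 (interleaved batches).**

1. Draw $j_1,\dots,j_n$ independently with law $q$, conditioned on fitting.
2. Give every node of $V_1$ the state $(y,z)=(0,0)$.
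3. If $t=t_i$ and $j=j_i$, each node of $V_t$ queries $x=(A_{i-1}y+iz)/A_i$. With $g=f'(x)^{[j]}$, it proposes
$$z^+=z-\frac{i\eta D_j^2}{q_j}\,g,\qquad y^+=\begin{cases}x-(c_{ij}/A_i)\,g&\text{if $j$ is accelerated,}\\ x&\text{otherwise.}\end{cases}$$
The state of each node of $V_{t+1}$ is the average of its parents' proposals.
4. If $t$ is not one of the $t_i$, each node of $V_{t+1}$ copies the state of a uniformly random parent.
5. Output the component $y$ of the state of $o$.

Each node can compute its state from the seed and its ancestors' answers, so the algorithm is admissible.

## B Properties of stages

**Lemma 1.** *The stage is nondecreasing along $\prec$. For $t\le T$:*

*(i) a node with at least $b_t$ ancestors of stage at least $t$ has stage greater than $t$;*

*(ii) a node of stage greater than $t$ has at least $b_t$ ancestors of stage exactly $t$.*

*Moreover, if the batch sizes $b_1,\dots,b_T$ are completed, then so are $b'_1,\dots,b'_{T'}$ whenever $T'\le T$ and $b'_t\le b_t$.*

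*Proof.* Monotonicity and (i) follow directly from (2.3). For (ii), take a minimal node $v'\preceq v$ of stage greater than $t$. Its ancestors have stage at most $t$, so the first case of (2.3) applied to it, with $b_t$ ancestors of stage $t$.

For the last claim, let $\pi'$ denote the new stages. We show by induction on $t\le T'$ that $\pi(v)>t$ implies $\pi'(v)>t$. The case $t=0$ is trivial. If $\pi(v)>t$, then by (ii) and the induction hypothesis $v$ has $b_t\ge b'_t$ ancestors with $\pi'\ge t$. Then (i) applies. ∎

## C Proof of the upper bound

We prove Theorem 1(a).

**Inactive groups.** Let $w$ be $w_*$ with its inactive groups set to zero. An inactive group has $L_jD_j^2<\varepsilon$ or $\Delta_j<\varepsilon$. Let $I$ be the set of groups of the first kind. For $j\in I$, optimality and Assumption 1.3 give $F'(w_*)^{[j]}=0$. If $I\neq\varnothing$, convexity then gives
$$F\Big(w_*-\sum_{j\in I}w_*^{[j]}\Big)\le\frac1{|I|}\sum_{j\in I}F\big(w_*-|I|\,w_*^{[j]}\big)\le F_*+\frac{|I|^2\varepsilon}2 .$$
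By (1.1), each other inactive group costs at most $\varepsilon$. Hence $F(w)-F_*\le J^2\varepsilon$, and $F(w)-F_*\le J\varepsilon$ for a Lipschitz profile. This settles the case $T=0$.

**Removing the conditioning.** After any date smaller than $1$, group $j$ has a strictly later date within $1/T_j$. A sequence therefore fits if $\sum_i1/T_{j_i}\le1$. For independent draws this sum has mean at most $nJ/T$. By Markov's inequality, the sequence fits with probability at least $1/2$ when $n\le T/(2J)$. When $n=1$ it always fits.

We analyze independent draws without conditioning. If the sequence does not fit, we let the missing updates be made after $o$, each with $B_{j_i}$ fresh samples at the current state. This continuation is used only in the analysis. Since $F-F_*\ge0$, conditioning on fitting at most doubles the expected error.

**The law of a typical state.** Define deterministic weights by $\alpha_o=1$ and, for $u\in V_t$,
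$$\alpha_u=\frac1{b_t}\sum_{v\in V_{t+1}:\,u\in P(v)}\alpha_v .$$
They sum to one on each $V_t$. Given the sequence of groups, let $\mu_t$ be the $\alpha$-mixture of the laws of the states in $V_t$. Step 4 gives $\mu_{t+1}=\mu_t$.

Let $\nu_i$ be this mixture just after update $i$, with $\nu_0$ the point mass at $(0,0)$. It depends only on $j_1,\dots,j_i$. Because step 4 preserves the mixture, the mixture just before update $i$ is $\nu_{i-1}$, *whatever the value of $j_i$*. The same holds in the continuation.

**One update.** Consider the convex function
$$\Phi_i(y,z)=A_i\big(F(y)-F(w)\big)+\sum_{j\text{ active}}\frac{\|z^{[j]}-w^{[j]}\|^2}{2\eta D_j^2}.$$
Fix $j_i=j$. If $j$ is accelerated, then $i^2\le2A_i$ and (2.2) give
$$\frac{c_{ij}}{A_i}\le\frac{D_j^2}{4\varepsilon T_j^2}\le\frac1{L_j}. \tag{C.1}$$

Let $(\bar y,\bar z)$ be a proposal computed with $\bar g=F'(x)^{[j]}$ in place of $g$. Expanding the square gives
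$$\Phi_i(\bar y,\bar z)=\Phi_i(x,z)+A_i\big(F(\bar y)-F(x)\big)-\frac i{q_j}\langle\bar g,z-w\rangle+\frac{c_{ij}}2\|\bar g\|^2 .$$
For an accelerated group, (C.1) makes the second term at most $-c_{ij}\|\bar g\|^2/2$. For any other group that term is zero, and $\|\bar g\|^2\le p_jG_j^2\le2\varepsilon^2T_j/D_j^2$. In both cases,
$$\Phi_i(\bar y,\bar z)\le\Phi_i(x,z)-\frac i{q_j}\langle F'(x)^{[j]},z-w\rangle+c_{ij}\frac{\varepsilon^2T_j}{D_j^2}. \tag{C.2}$$

The states in $V_{t_i}$ use only samples from earlier stages. Given these states, the average $\zeta$ of $g-\bar g$ over the parents of a node is centered, and
$$\mathbb E\|\zeta\|^2\le G_j^2/B_j\le2\varepsilon^2T_j/D_j^2 .$$
The state of that node is the average of its parents' pairs $(\bar y,\bar z)$, shifted linearly in $\zeta$. In expectation, the shift of $z$ increases $\Phi_i$ by $c_{ij}\mathbb E\|\zeta\|^2/2$. By Assumption 1.3 and (C.1), the shift of $y$ adds at most the same amount. Jensen's inequality, (C.2) and the definition of $\alpha$ now give
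$$\int\Phi_i\,d\nu_i\le\int\Big[\Phi_i(x,z)-\frac i{q_j}\langle F'(x)^{[j]},z-w\rangle\Big]d\nu_{i-1}+3c_{ij}\frac{\varepsilon^2T_j}{D_j^2}.$$

Average over $j\sim q$. Since $z-w$ vanishes on inactive groups, the inner products combine into $i\langle F'(x),z-w\rangle$. By convexity and $A_ix=A_{i-1}y+iz$,
$$A_{i-1}\big(F(x)-F(y)\big)+i\big(F(x)-F(w)\big)\le i\langle F'(x),z-w\rangle .$$
The averaged bracket is thus at most $\Phi_{i-1}(y,z)$, and
$$\mathbb E\int\Phi_i\,d\nu_i\le\mathbb E\int\Phi_{i-1}\,d\nu_{i-1}+3J\eta\varepsilon^2Ti^2 .$$

**Conclusion.** We have $\Phi_0(0,0)\le J/(2\eta)$, $A_n\ge n^2/2$ and $\sum_{i\le n}i^2\le nA_n$. The final state therefore satisfies
$$\mathbb E F(y)-F(w)\le J\Big(\frac1{\eta n^2}+3\eta\varepsilon^2Tn\Big).$$
Since $T/(4J)\le n\le T$, this is at most $129J^3\varepsilon$ for the first choice of $\eta$, and at most $7J^{3/2}\varepsilon$ for the second. Adding $F(w)-F_*$ and doubling proves the claim. ∎

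## D Proof of the lower bound

We prove Theorem 1(b). By hypothesis, every node, including $o$, has stage at most $T$. Put $\theta=\varepsilon/(32J)$, or $\theta=\varepsilon/8$ for a Lipschitz profile. We construct a random instance on which every algorithm has average error at least $\theta/2$.

### D.1 The instance

The integers $\ell$ and $r$ will be chosen large. For $t\in[T]$ and $j=\omega_t$, set
$$m_t=4B_j,\qquad \beta_t^2=\frac{\ell m_tT_j\theta^2}{D_j^2},\qquad \delta_t=\frac{\theta}{16JT_j},\qquad \sigma_t=4\sum_{s<t}\delta_s .$$
Since $\sum_t\delta_t\le\theta/16$, we have $\sigma_t+4\delta_t\le\theta/4$.

For each $t\in[T]$, $i\in[\ell]$ and $c\in[m_t]$, create a block $w_{t,i,c}\in\mathbb R^r$ in group $\omega_t$. Attach to it a hidden unit vector $\xi_{t,i,c}\in\mathbb R^r$. Inactive groups are left empty.

A sample consists of independent uniform categories $c_{t,i}\in[m_t]$. Its support $S$ is the union of the blocks $(t,i,c_{t,i})$, and $w_S$ denotes the restriction of $w$ to $S$. Each coordinate of group $j$ has frequency $1/(4B_j)\le p_j$.

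Let $D^2=\sum_jD_j^2$ and
$$\phi(y)=\min_{y'}\big\{(\|y'\|-D)_++\tfrac12\|y-y'\|^2\big\}.$$
This function is convex, nonnegative and $1$-Lipschitz, and its gradient is $1$-Lipschitz. It vanishes for $\|y\|\le D$, and $\phi(y)\ge\|y\|-D-1$. For a small $\kappa>0$, put
$$z_0(w)=\kappa\phi(w_S)-\frac{3\theta}4,\qquad z_{t,i}(w)=\beta_t\langle\xi_{t,i,c_{t,i}},w_{t,i,c_{t,i}}\rangle .$$
Let $\Lambda$ be the set of probability vectors $(\lambda_0,(\lambda_{t,i}))$ such that $\lambda_{t,i}\le\frac2\ell\sum_{i'}\lambda_{t,i'}$ for all $t,i$. In particular $\lambda_{t,i}\le2/\ell$. We call $(\lambda_{t,i})_i$ *row* $t$. Define
$$f(w)=\max_{\lambda\in\Lambda}\Big\{\lambda_0z_0(w)-\frac\theta8\lambda_0^2+\sum_{t,i}\Big[\lambda_{t,i}\big(z_{t,i}(w)-\sigma_t\big)-\frac{\ell\delta_t}2\lambda_{t,i}^2\Big]\Big\}. \tag{D.1}$$
The maximizer is unique. Hence $f$ is convex and differentiable, with $f'=\lambda_0z_0'+\sum_{t,i}\lambda_{t,i}z'_{t,i}$.

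**Lemma 2.** *For $\kappa$ small enough, independently of $\ell$ and $r$, Assumption 1 holds. Moreover, $f\ge F_*=-7\theta/8$ everywhere.*

*Proof.* Taking $\lambda_0=1$ shows that $f\ge-7\theta/8$. Let $w_*$ have blocks $-(\theta/\beta_t)\xi_{t,i,c}$. Then $\|w_*^{[j]}\|=D_j$ for active $j$, $z_0(w_*)=-3\theta/4$ and $z_{t,i}(w_*)=-\theta$. At $w_*$, the expression in (D.1) is at most
$$-\theta+\frac\theta4\lambda_0-\frac\theta8\lambda_0^2\le-\frac{7\theta}8 .$$
So $w_*$ minimizes every sample function.

Since $\sum\lambda_{t,i}^2\le2/\ell$, (2.2) gives
$$\|f'(w)^{[j]}\|\le\kappa+\sqrt{8B_jT_j}\,\frac{\theta}{D_j}\le\kappa+\frac{4G_j\theta}{\varepsilon}\le\kappa+\frac{G_j}2 .$$

As a function of $z$, (D.1) is the conjugate of a strongly convex function. When $z$ changes by $e$, it therefore increases by at most
$$\langle\lambda,e\rangle+\frac{2e_0^2}\theta+\sum_{t,i}\frac{e_{t,i}^2}{2\ell\delta_t}.$$
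Let $w$ change by $h=h^{[j]}$. Then $|e_0|\le\kappa\|h\|$ and $e_0\le\langle z_0'(w),h\rangle+\kappa\|h\|^2/2$. Averaging over the categories gives $\mathbb E\sum_ie_{t,i}^2\le\frac{\beta_t^2}{m_t}\sum_{i,c}\|h_{t,i,c}\|^2$. Thus $F$ satisfies Assumption 1.3 in group $j$ with the constant
$$\frac{16J\theta T_j^2}{D_j^2}+\kappa+\frac{4\kappa^2}\theta .$$
If $L_j<\infty$, the first term is at most $L_j/2$, because $T_j^2\le L_jD_j^2/\varepsilon$ and $\theta=\varepsilon/(32J)$. It remains to take $\kappa$ small. ∎

### D.2 An unfinished row masks the later ones

Put $\delta=\min_t\delta_t$. Choose $0<\zeta\le\kappa/2$ such that $\kappa\delta/(4\zeta)\ge\kappa(D+1)+\theta$. For a given sample, call $w$ *$t$-blind* if the inequality $|z_{s,i}(w)|\le\zeta\|w_S\|$ holds

- for all $s>t$ and all $i$, and
- for $s=t$ and all $i$ in some set $I$ with $|I|\ge\ell/2$.

Let $f^{\le t}$ be (D.1) with the rows after $t$ forced to zero.

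**Lemma 3.** *If $w$ is $t$-blind, then $f$ and $f^{\le t}$ have the same value and gradient at $w$, and $f(w)\ge-\theta/4$.*

*Proof.* Let $a$ be the mass that the maximizer puts on the rows after $t$. For the first claim it suffices to show that $a=0$.

Suppose first that $\zeta\|w_S\|\le\delta/2$. Remove this mass and spread it uniformly over the entries $(t,i)$ with $i\in I$. The new vector lies in $\Lambda$, since $a/|I|\le2a/\ell$. The linear terms gain at least $a(4\delta_t-\delta)\ge3a\delta_t$. All entries remain at most $2/\ell$, so the quadratic terms lose at most $2a\delta_t$. Optimality forces $a=0$. The uniform vector on $\{t\}\times I$ gives $f(w)\ge-\delta/2-\sigma_t-\delta_t\ge-\theta/4$.

Suppose now that $\zeta\|w_S\|>\delta/2$. The choice of $\zeta$ gives $z_0(w)\ge\zeta\|w_S\|+\theta/4$. Move the mass $a$ to $\lambda_0$. The linear terms gain at least $a(\theta/4+4\delta_t)$, and the quadratic terms lose at most $a\theta/4$. Again $a=0$. Finally, $f(w)\ge z_0(w)-\theta/8>0$. ∎

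### D.3 Every query is blind

Draw the hidden vectors independently and uniformly on the unit sphere. Give $o$ a fresh sample as well, so that $\mathbb E F(x_o)=\mathbb E f_o(x_o)$. Consider a *surrogate* run of the algorithm, with the same seed and samples, in which node $v$ is answered using $f_v^{\le\pi(v)}$. Denote its queries by $\tilde x_v$.

Say that block $(s,i,c)$ is *exposed* at $v$ if some ancestor $u$ has $\pi(u)\ge s$ and $c_{s,i}(u)=c$. Given the seed and all the categories, induction along $\prec$ shows that $\tilde x_v$ depends only on the hidden vectors of the blocks exposed at $v$.

Let $t=\pi(v)$. No block with $s>t$ is exposed at $v$. By Lemma 1(i), fewer than $b_t=m_t/4$ ancestors of $v$ have stage at least $t$. Given the ancestors' categories, the $\ell$ blocks $(t,i,c_{t,i}(v))$ are therefore exposed independently, each with probability less than $1/4$. By Hoeffding's inequality, more than half of them are exposed with probability at most $e^{-\ell/8}$.

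Now take an unexposed block $(s,i,c_{s,i}(v))$. Given the seed and the categories, its hidden vector is uniform and independent of $\tilde x_v$. Chebyshev's inequality gives
$$\mathbb P\big\{|z_{s,i}(\tilde x_v)|>\zeta\|(\tilde x_v)_{S_v}\|\big\}\le\frac{\beta_s^2}{r\zeta^2}.$$
Hence, except with probability at most
$$(N+1)\Big(e^{-\ell/8}+\frac{T\ell\max_s\beta_s^2}{r\zeta^2}\Big),$$
every $\tilde x_v$ is $\pi(v)$-blind for its own sample. Choose $\ell$ and then $r$ so that this probability is at most $1/5$.

On the remaining event, Lemma 3 and induction along $\prec$ show that the true run equals the surrogate run. In particular, $f_o(x_o)-F_*\ge5\theta/8$. Since $f_o\ge F_*$ always, we get $\mathbb E F(x_o)-F_*\ge\theta/2$ on average over the hidden vectors. The same bound then holds for some fixed choice of them. ∎

**Remark 1 (sums).** The bound holds for every algorithm, on average over a fixed law of instances. Bounds of this kind add over disjoint groups. Indeed, take the sum of independent instances, one per group. An algorithm for the sum gives an algorithm for each summand, which simulates the other summands from its seed. The error for the sum is the sum of the errors.

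## E Proof of Proposition 1

**(a)** Here $\Delta_1=1$, $\Delta_2=R^{-1/2}$, $B_1=1$ and $B_2=2R^2$.

For $\varepsilon=1/R$, we have $T_1=R^2$ and $T_2=R$. By Lemma 1(i), each one-group schedule is completed in every order. The joint schedule is $(1^R2)^R$, and the interleaved order completes it. Theorem 1(a) gives the upper bounds, since $16\cdot2^{3/2}<46$.

For $\varepsilon=1/(2\sqrt R)$, the schedule is $(1^R2)^4$. Passing stage $R+1$ requires $2R^2$ nodes of that stage, while the small batches contain only $R^2$ nodes in total. Also, the stage increases by at most one from a batch to the next.

If the small batches come first, the first large batch has stage at most $R+1$, so $\pi(o)\le2R+1$. If the large batches come first, they all have stage at most $R$, so stage $R+1$ is never passed. In both cases the schedule is not completed, and Theorem 1(b) applies.

**(b)** Let $\Delta=\max_j\Delta_j$ and $\varepsilon>16\max_j\mathcal E_j$. By Theorem 1(b), every one-group $\varepsilon$-schedule is completed. Put $\varepsilon'=J^{1/4}\sqrt{\Delta\varepsilon}$. The joint $\varepsilon'$-schedule has length
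$$T'\le J\Delta^2/\varepsilon'^2=\varepsilon'^2/\varepsilon^2 .$$
If it is empty, it is completed. Otherwise, let $j$ be the group in it with the largest batch size. Then $\Delta_j\ge\varepsilon'$, so the $\varepsilon$-schedule of group $j$ alone has at least $T'$ letters. Batch sizes do not depend on the accuracy for a Lipschitz profile. By Lemma 1, the joint $\varepsilon'$-schedule is therefore completed.

Hence $\mathcal E\le16J^{3/2}\varepsilon'$. Let $\varepsilon$ decrease to $16\max_j\mathcal E_j$. ∎

## F Convergence of last-writer AdaBatch

### F.1 Properties of the architectures

Let $P_i(v,u)$ be the probability that $u$ is in position $i$ in the list of $v$. Let $|v|$ be the number of ancestors of $v$. In every list, a node comes before its own ancestors. With local steps, step $i$ of round $r$ has *time* $(r-1)K+i$.

**Lemma 4.** *Symmetric networks and local steps have the following properties.*

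*(i) $\sum_{v\in V}P_i(v,u)\le1$ for all $u$ and $i$.*

*(ii) For every $m\ge1$, time can be cut into at most $3N/n_m$ intervals so that each node has fewer than $m$ ancestors in its own interval.*

*(iii) If $n_m<N$, every node of time at least $s+3n_m/W$ has at least $m$ ancestors of time at least $s$.*

*Proof for networks.* The probability $P_i((t,a),(s,b))$ is a function $Q_i(t-s,a,b)$. For each $a$, we have $\sum_{h,b}Q_i(h,a,b)\le1$. By transitivity, $\sum_{h,a}Q_i(h,a,b)$ does not depend on $b$. Summing over all indices shows that it is at most $1$, which is (i).

The number of ancestors is a nondecreasing function of time alone. So the nodes with fewer than $m$ ancestors are exactly those of the first $n_m/W$ times. By translation invariance, intervals of this length give (ii). Likewise, a node of time at least $s+n_m/W$ has $m$ ancestors of time at least $s$, which gives (iii).

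*Proof for local steps.* Let $u$ be step $i$ of round $r$. The later steps of the same worker in that round list $u$ once in each of the positions $1,\dots,K-i$. Each of the $W$ nodes at step $i'$ of a round $r'>r$ lists $u$ in position
$$(K-i+1)+(i'-1)+UK+(r'-r-1)WK,$$
where $U$ is uniform on $\{0,\dots,W-1\}$. Distinct triples $(i',U,r')$ give distinct positions, and each triple has total weight $1$. This is (i).

If $m\le K$, then $n_m=Wm$. Cutting each round into $\lceil K/m\rceil$ intervals of length at most $m$ gives (ii). A worker's own previous $m$ steps give (iii).

If $m>K$, put $k=\lceil m/(WK)\rceil$. Then
$$\min\{N,\ \max(1,k-1)WK\}\le n_m\le kWK .$$
For (ii), use intervals of $q=1+\lfloor(m-K)/(WK)\rfloor$ rounds. A node has at most $(q-1)WK+K-1<m$ ancestors in its interval. Since $k\le2q$, the number of intervals is at most $1+R/q\le3N/n_m$. For (iii), a node of time at least $s+(k+1)K$ sees $k$ full rounds that start at time $s$ or later. Finally, $(k+1)K\le3n_m/W$ when $n_m<N$. ∎

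### F.2 A conservation inequality

Define $\rho(q)=q\sum_{v\in V}(1-q)^{|v|}$.

**Lemma 5.** *For a coordinate $k$ with $q=\mathbb P\{k\in S\}$, the iterates (4.1) satisfy*
$$\sum_{v\in V}\mathbb E\Big[\big(x_v^{(k)}-w_*^{(k)}\big)^2-\big(y_v^{(k)}-w_*^{(k)}\big)^2\Big]\le\rho(q)\big(w_*^{(k)}\big)^2 .$$
*Moreover, $\rho(q)\le n_m(q+1/m)$ for every $m\ge1$.*

*Proof.* The case $q=0$ is trivial. Write $e_v$ and $e_v^+$ for the two expected squares. The support $S_v$ is independent of $x_v$, and $y_v^{(k)}=x_v^{(k)}$ when $k\notin S_v$. Hence
$$\hat e_v:=\mathbb E\Big[\mathbf 1_{k\in S_v}\big(y_v^{(k)}-w_*^{(k)}\big)^2\Big]=e_v^+-(1-q)e_v\ge0 .$$
Suppose that $u$ is in position $i$ of a list. The $i-1$ nodes before it are not ancestors of $u$, so their samples are independent of $(S_u,y_u)$. They all miss $k$ with probability $(1-q)^{i-1}$. Jensen's inequality in (4.1) therefore gives
$$e_v\le\sum_{u,i}P_i(v,u)(1-q)^{i-1}\hat e_u+(1-q)^{|v|}\big(w_*^{(k)}\big)^2 .$$
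Sum over $v$, multiply by $q$ and use Lemma 4(i). We obtain $q\sum_ve_v\le\sum_u\hat e_u+\rho(q)(w_*^{(k)})^2$, which is the first claim.

If $m\le|v|<a+m$, the node in position $m$ of the list of $v$ has fewer than $a$ ancestors. By Lemma 4(i), $n_{a+m}-n_m\le n_a$, so $n_{im}\le in_m$. With $x=(1-q)^m$,
$$\sum_v(1-q)^{|v|}\le\sum_vx^{\lfloor|v|/m\rfloor}=(1-x)\sum_{i\ge0}x^in_{(i+1)m}\le\frac{n_m}{1-x}.$$
The second claim follows from $x\le1/(1+qm)$. ∎

### F.3 Proof of Theorem 2

Suppose that $\rho(q)\le\rho_j$ for all $q\le p_j$. For $k$ in group $j$, divide the inequality of Lemma 5 by $2\gamma_j$. Sum over $k$ and expand the squares. By convexity,
$$\mathbb E F(x_o)-F_*\le\frac1N\sum_v\mathbb E\langle F'(x_v),x_v-w_*\rangle\le\sum_j\Big(\frac{\rho_jD_j^2}{2\gamma_jN}+\frac{\gamma_jG_j^2}2\Big). \tag{F.1}$$
Lemma 5 with $m=\lceil1/p_j\rceil$ allows $\rho_j=2s(p_j)$. This gives the upper bound.

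For the lower bound, consider a one-group schedule with batch size $m$. Let $M\le3N/n_m$ be the number of intervals in Lemma 4(ii). By induction and Lemma 1(ii), a node in the $i$-th interval has stage at most $i$. Hence
$$\pi(o)\le M+1\le4N/n_m . \tag{F.2}$$
For group $j$ alone, take $m=\lceil1/p_j\rceil$ and $\varepsilon=\Delta_j/\sqrt{M+1}$. The schedule has $M+1$ letters, so it is not completed. Section D gives an average error of at least
$$\frac{\varepsilon}{16}\ge\frac{G_jD_j}{32}\sqrt{s(p_j)/N}.$$
Remark 1 concludes the proof. ∎

### F.4 Proof of Proposition 2

Assume that $\sum_tn_{b_t}=\sum_jT_jn_{B_j}\le N/4$. Suppose that all nodes of time at least $s$ have stage at least $t$. By Lemmas 4(iii) and 1(i), all nodes of time at least $s+3n_{b_t}/W$ have stage greater than $t$. These increments are integers, and their sum is less than $H$. So the nodes of time $H$ have stage $T+1$, and Theorem 1(a) applies.

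If $T_jn_{B_j}\ge4N$, then by (F.2) the schedule of group $j$ alone is not completed. Apply Theorem 1(b) with $J=1$, leaving the other groups empty. ∎

## G Proof of Theorem 3

For mini-batches, summing a geometric series gives $\rho(q)\le Bq/(1-(1-q)^B)$. For delay $\tau$, it gives $\rho(q)\le1+\tau q$. Both bounds are nondecreasing in $q$, so (F.1) with $\rho_j=s_j$ gives the upper bound. The lower bound rests on the following lemma.

**Lemma 6.** *Consider one Lipschitz group $(p,G,D)$ with $1/p$ an integer. Keep each node of $V$ independently with probability $p$, and let $C$ be the number of nodes in the longest chain of kept nodes. For every integer $\ell\ge1$,*
$$\mathcal E\ge GD\sqrt{p/\ell}\ \,\mathbb P\{C<\ell\}.$$
*Any smaller number is an average-case lower bound in the sense of Remark 1.*

*Proof.* Put $\theta=GD\sqrt{p/\ell}$ and fix a small $\delta>0$. Create blocks $w_{c,s}\in\mathbb R^r$ for $c\in[1/p]$ and $s\in[\ell]$, with independent uniform hidden unit vectors $\xi_{c,s}$. Write $w_c=(w_{c,s})_s$. A sample draws a category $c$ uniformly, and
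$$f(w)=\max\Big\{G(\|w_c\|-D)_+-\theta,\ \max_{s\in[\ell]}\big(G\langle\xi_{c,s},w_{c,s}\rangle-s\delta\big)\Big\}.$$
The oracle returns a subgradient of the first maximal term. The function is $G$-Lipschitz, and each coordinate has frequency $p$. The point with blocks $-(\theta/G)\xi_{c,s}$ has norm $D$ and attains the minimum $-\theta$ of every $f$.

Choose $0<\zeta\le G/2$ with $G\delta/(6\zeta)>GD+\theta$. Suppose that $t\le\ell$ and that $G|\langle\xi_{c,s},w_{c,s}\rangle|\le\zeta\|w_c\|$ for all $s\ge t$. If $\zeta\|w_c\|\le\delta/3$, term $t$ strictly exceeds all later terms. Otherwise the norm term is positive and strictly exceeds them. In both cases the answer does not involve the terms after $t$, and $f(w)\ge-(\ell+1)\delta$.

Give $o$ a fresh sample. Let $t(v)$ be the number of nodes in the longest chain that ends at $v$ and whose nodes all share the category of $v$. In the surrogate run, answer $v$ with the terms after $t(v)$ deleted. An ancestor $u$ with the same category $c$ as $v$ has $t(u)<t(v)$. So, given the seed and the categories, the surrogate query of $v$ is independent of the vectors $\xi_{c,s}$ with $s\ge t(v)$.

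As in Section D.3, Chebyshev's inequality shows that the above condition holds at every node with $t(v)\le\ell$, with probability tending to one as $r\to\infty$, uniformly over algorithms. On that event the true and surrogate runs agree. Since $t(o)$ has the law of $C+1$, the average error is at least
$$\big(\theta-(\ell+1)\delta\big)\big(\mathbb P\{C<\ell\}-o(1)\big).$$
Let $r\to\infty$ and then $\delta\to0$. ∎

For mini-batches, $C$ is binomial with parameters $N/B$ and $1-(1-p)^B$. For delay $\tau$, a longest chain is obtained by always taking the earliest admissible kept node. The gaps between these nodes are independent, with mean $\tau+1/p$.

In both cases, for $p=p_j$, the law of large numbers gives $C/N\to p_j/s_j$ in probability. Apply Lemma 6 with $\ell=\lceil(1+a)Np_j/s_j\rceil$ and add the groups using Remark 1. Letting $N\to\infty$ and then $a\downarrow0$ completes the proof. ∎
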